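# Near-Optimal Sample Complexity of Decentralized Event-Triggered Learning for Safe Consensus with Analytic Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered learning is meant to save data. This paper determines how much it can save, up to logarithmic factors, for the Gaussian process consensus controller of Dai et al. We consider scalar agents with exactly measured states, fixed gains, noisy samples of the unknown dynamics, and an analytic stationary kernel. Every agent must stay within $\epsilon$ of the nominal consensus trajectory at all times. For generic initial states and a suitable polylogarithmic prior variance, a decentralized trigger achieves this with $\tilde O(\epsilon^{-2/3})$ samples per agent over the infinite horizon, with probability tending to one as $\epsilon\to0$. Three lower bounds hold for every prior variance between the noise variance and a polylogarithm. If the unknown function is nonzero at the initial states, no causal trigger attains a smaller exponent, even one that is centralized and knows the dynamics. Under the same condition, $m$ agents that share their event times need $\tilde\Omega(\epsilon^{-2m/(2m+1)})$ samples each. If the dynamics are drawn from the Gaussian process, offline and time-triggered learning need $\tilde\Omega(\epsilon^{-2})$ samples.

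## I. Introduction

Agents that must reach consensus under unknown dynamics can compensate those dynamics with a model learned during operation. Gaussian process (GP) regression [2] is a common choice for this purpose, because its prediction error can be bounded by a multiple of the posterior standard deviation [3]. Every stored sample makes the model more expensive to evaluate and update. The number of samples needed for a given accuracy is therefore a basic cost of learning-based control of multi-agent systems (MASs).

Event-triggered learning [4] reduces this cost by collecting data only when needed. In [5], a sample is added when the GP error bound becomes too large relative to the tracking error, and asymptotic tracking is obtained for noise-free data. Triggers based on such bounds have since been developed for cooperative learning [6], barrier constraints [7] and computational delays [8]. With noisy data, arbitrary accuracy is reached in [9] by increasing the data density over repeated episodes.

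The closest work is that of Dai et al. [1], whose controller we use. Their decentralized trigger has an ultimate consensus error bound proportional to the noise level divided by the control gain, and its data efficiency is assessed by simulation. Tracking guarantees of this kind face a common obstacle. After $n$ noisy samples the posterior standard deviation is at least of order $n^{-1/2}$. At fixed gain, it cannot certify accuracy $\epsilon$ with fewer than order $\epsilon^{-2}$ samples. To our knowledge, no trigger has been shown to go below this order, and no lower bound covering all triggers is available.

In this paper, we show that the optimal exponent is $2/3$. The setting has scalar agents, exact state measurements, an analytic stationary kernel, generic initial states and an at most polylogarithmic prior variance. Theorem 1 gives a decentralized trigger that keeps every agent within $\epsilon$ of the nominal trajectory forever, with high probability, using $\tilde O(\epsilon^{-2/3})$ samples. Theorem 2 gives the matching lower bound for all causal triggers, and a strictly larger exponent for synchronized agents. Theorem 3 shows that sampling plans fixed in advance need exponent $2$ for dynamics drawn from the GP. Thus event triggering and independent event times each save a polynomial factor.

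The intuition is as follows. Under repeated sampling, the prediction error divided by the posterior variance is a random walk, and the tracking error reveals its sign. In $n$ steps the walk returns near zero about $\sqrt n$ times. Each return leaves a prediction error of order $1/n$, which is below $\epsilon$ with probability about $\epsilon n$. Success therefore occurs when $\epsilon n^{3/2}\approx1$. The main difficulty is that the agent moves while it learns. We handle this through a quantity that measures the remaining model error and is exactly unchanged by each noisy sample.

Level-crossing sampling and its comparison with periodic sampling go back to Åström and Bernhardsson [10]. We also use information gain estimates as in [11], [12], determinant doubling from [13], and the length of a normalized feature curve, an idea from [14]. The martingale estimates follow the classical arguments of Doob and Tanaka.

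## II. Problem Setting and Preliminaries

Consider $N\ge2$ agents with dynamics
$$\dot x_i=h(x_i)+f(x_i)+g(x_i)u_i,\qquad i=1,\dots,N,\tag{1}$$
whose initial states lie in the interior of a compact interval $\mathbb X$. The functions $h$ and $g$ are known, $g$ has no zeros, and $f$ is unknown. The agents communicate over a connected undirected graph with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. The control law of [1] is
$$u_i=-\frac{h(x_i)+\mu_i(x_i)+cr_i-\dot{\bar x}_i}{g(x_i)},\qquad r_i=\tilde x_i+\sum_{j\in\mathcal N_i}(\tilde x_i-\tilde x_j).\tag{2}$$
Here $\mu_i$ is the model of agent $i$, $\tilde x_i=x_i-\bar x_i$, and the auxiliary states follow
$$\dot{\bar{\boldsymbol x}}=-\bar c\,\mathcal L\bar{\boldsymbol x},\qquad \bar{\boldsymbol x}(0)=\boldsymbol x(0).\tag{3}$$
The gains $c,\bar c>0$ are arbitrary and fixed.

Each $\bar x_i$ stays between the smallest and largest initial states. It equals the initial average $\bar x^*$ plus at most $N-1$ decaying real exponentials, so it has at most $N$ monotone pieces.

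**Definition 1.** The MAS achieves *safe $\epsilon$-consensus* if its solution exists for all $t\ge0$ and satisfies, at all times,
$$\max_i|x_i(t)-\bar x_i(t)|\le\epsilon.\tag{4}$$

For small $\epsilon$ this keeps the states in $\mathbb X$. It also gives $\limsup_{t\to\infty}\|\boldsymbol x(t)-\boldsymbol 1_N\bar x^*\|\le\sqrt N\epsilon$, which is the type of guarantee studied in [1].

**Assumption 1.** The kernel $\kappa(x,x')=\kappa_0(x-x')$ is positive semidefinite on $\mathbb R$, with $\kappa_0$ real analytic and $\kappa_0(0)=1$. The function $f$ either belongs to the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$, or is a sample path of $\mathcal{GP}(0,\kappa)$.

This covers the squared exponential and rational quadratic kernels. For sample paths, the results hold for almost every $f$. Probabilities are conditional on $f$, except in Theorem 3.

**Assumption 2.** States are measured exactly. At its $k$th event time $t_{i,k}$, agent $i$ stores $x_i(t_{i,k})$ and
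$$y_{i,k}=f(x_i(t_{i,k}))+\sigma_w w_{i,k}.$$
Here $\sigma_w>0$, and the $w_{i,k}$ are standard normal and independent of each other and of $f$. The model $\mu_i$ is the posterior mean of the prior $\mathcal{GP}(0,a^2\sigma_w^2\kappa)$ given all samples of agent $i$, where $a\ge1$ is a design parameter.

The data sets start empty, except in Theorem 3. Let $M_i(t)$ be the number of samples of agent $i$ at time $t$, and let $M_i=M_i(\infty)$.

**Definition 2.** A trigger is *causal* if, for each agent $i$, there is a filtration $(\mathcal F_k)$ such that

- $t_{i,k}$ and the trajectory of the MAS up to $t_{i,k}$ are $\mathcal F_{k-1}$-measurable;
- $w_{i,k}$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$.

A group of agents is *synchronized* if they have the same event times and one such filtration serves for the vector of their noises.

Thus the decision to take a sample precedes its noise. A causal trigger may otherwise use $f$, all states, all past data and randomization. It may also take several samples at one instant.

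With the normalized prediction error $e_i=(f(x_i)-\mu_i(x_i))/\sigma_w$, the closed loop is
$$\dot{\tilde x}_i=-cr_i+\sigma_we_i,\qquad \tilde x_i(0)=0.\tag{5}$$

Throughout, $\ell=\log(1/\epsilon)$ and $1\le a\le\ell^b$ for a fixed $b\ge0$. The letter $C$ denotes positive constants that may depend on $\kappa,\mathbb X,\sigma_w,c,\bar c,b$, the graph and $\boldsymbol x(0)$. They do not depend on $\epsilon$, $f$ or the trigger. All statements are for sufficiently small $\epsilon$, where the threshold may also depend on $f$.

Integrating (5) shows that, on any interval $[t,t']$ on which (4) holds,
$$\Big|\int_t^{t'}e_i\Big|\le C\epsilon\,(1+t'-t).\tag{6}$$

## III. Decentralized Event-Triggered Learning with a Near-Optimal Number of Samples

### A. Gaussian Process Regression

This subsection applies to every causal trigger. Fix an agent, drop its index, and fix a sample budget $1\le n\le\epsilon^{-2}$.

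Write $\phi(x)=\kappa(\cdot,x)\in\mathcal H$ and $\|v\|_A^2=\langle v,Av\rangle$. Given $k$ samples, define $\Phi:\mathcal H\to\mathbb R^k$ by $(\Phi v)_j=a\,v(x(t_j))$, and put $\hat A=I+\Phi^*\Phi$. The posterior mean and standard deviation are [2]
$$\mu(x)=\langle a\phi(x),\hat A^{-1}\Phi^*\boldsymbol y\rangle,\qquad \sigma(x)=\sigma_w\|a\phi(x)\|_{\hat A^{-1}}\ge\frac{\sigma_w}{\sqrt{k+1}}.\tag{7}$$
The inequality follows from $\hat A\preceq(1+ka^2)I$ and $a\ge1$. The next lemma is proved in the Appendix.

**Lemma 1.** The map $\phi$ has a bounded holomorphic extension to a strip around $\mathbb R$. Moreover:

(a) There is $f_\epsilon\in\mathcal H$ with $\|f_\epsilon\|\le\ell$ and $\sup_{\mathbb X}|f-f_\epsilon|\le\epsilon^2$.

(b) For any $k\le n$ points $\xi_j\in\mathbb X$, the operator $A=I+a^2\sum_j\phi(\xi_j)\otimes\phi(\xi_j)$ satisfies
$$\log\det A\le C\ell^2,\qquad \int_{\mathbb X}\frac{\|\phi'(x)\|_{A^{-1}}}{\|\phi(x)\|_{A^{-1}}}\,dx\le C\ell^3.$$

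Call the $k$th event *retained* if $k\le n$, the event occurs, and (4) holds up to $t_k$. This is decided by $\mathcal F_{k-1}$. Sums over events include only retained ones.

For the analysis we use an *auxiliary model*. It has the same event times and noises as the actual model, but its inputs lie on the auxiliary trajectory. With $\psi(t)=a\phi(\bar x(t))$ and $\theta_0=f_\epsilon/(a\sigma_w)$, put
$$A(t)=I+\sum_{t_k\le t}\psi(t_k)\otimes\psi(t_k),\qquad \theta(t)=A(t)^{-1}\Big(\theta_0-\sum_{t_k\le t}w_k\psi(t_k)\Big).$$
Its normalized prediction error and standard deviation are
$$\bar e=\langle\psi,\theta\rangle,\qquad s=\|\psi\|_{A^{-1}}\ge(n+1)^{-1/2}.$$
Define further
$$z=\frac{\bar e}{s},\qquad Y=\frac{\bar e}{s^2},\qquad V=\|\theta\|_A^2,\qquad W=V-z^2,\qquad \omega=\frac{\|\dot\psi\|_{A^{-1}}}{s}.$$
Superscripts $-$ and $+$ denote values just before and just after an event. We abbreviate $s_k=s_k^+$, which is $\mathcal F_{k-1}$-measurable.

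**Lemma 2.** At each retained event,
$$Y_k^+=Y_k^--w_k,\qquad z_k^+=\sqrt{1-s_k^2}\,z_k^--s_kw_k,\qquad W_k^+=W_k^-.\tag{8}$$
Between events, $V$ is constant and, almost everywhere,
$$|\dot z|\le\omega\sqrt W,\qquad \Big|\frac{d}{dt}\sqrt W\Big|\le\omega|z|,\qquad |\dot s|\le\omega s,\qquad |\dot Y|\le\frac{\omega(\sqrt W+|z|)}{s}.\tag{9}$$
Finally,
$$\sum_ks_k^2\le\gamma:=C\ell^2,\qquad \int_0^\infty\omega\,dt\le\Lambda:=C\ell^5.\tag{10}$$

*Proof.* At an event, $A^+=A^-+\psi\otimes\psi$ and $A^+\theta^+=A^-\theta^--w_k\psi$. Hence
$$s_k^{-2}=(s_k^-)^{-2}+1,\qquad \bar e^+=\bar e^--s_k^2(\bar e^-+w_k).$$
These give the first two identities in (8).

Let $u=A^{-1/2}\psi/s$, a unit vector. Then $z=\langle u,A^{1/2}\theta\rangle$, and $\sqrt W$ is the norm of the component of $A^{1/2}\theta$ orthogonal to $u$. Equivalently,
$$W=\sup_{v\perp\psi}\big(2\langle v,A\theta\rangle-\langle v,Av\rangle\big).$$
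For $v\perp\psi$, neither term changes at the event. This proves the third identity.

Between events, $\dot u\perp u$, $\|\dot u\|\le\omega$ and $|\dot s|\le\omega s$. Together with $\dot W=-2z\dot z$ and $Y=z/s$, this gives (9).

The first bound in (10) follows from Lemma 1(b), because
$$s_k^2\le\log\big(1+(s_k^-)^2\big)=\log\det A^+-\log\det A^-.$$
For the second, divide time into at most $C\ell^2$ periods on which $\lfloor\log_2\det A\rfloor$ is constant. If $A_0$ is the first operator in a period, the eigenvalues of $A_0^{-1/2}AA_0^{-1/2}$ are at least one and have product at most two. Thus $A_0\preceq A\preceq2A_0$ throughout the period. Applying Lemma 1(b) to $A_0$ on each monotone piece of $\bar x$ bounds the contribution of the period by $C\ell^3$. ∎

By (8), noise moves $Y$ as a random walk and leaves $W$ unchanged. To control the walk, put
$$R=\sup_t\sqrt V,\qquad p_k=\exp\big(-(Y_k^-)^2/2\big)\,\mathbf 1\{|Y_k^-|\le\ell\},$$
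where the supremum includes the value after each event. When $|Y_k^-|\le\ell$, the standard normal density at any point within $2/\ell$ of $Y_k^-$ lies between $p_k/C$ and $Cp_k$.

For $0<\zeta\le1$, a *$\zeta$-excursion* of $z$ begins when $z\ge\zeta$ and ends when next $z\le\zeta/2$. Let $U_\zeta$ be the total number of $\zeta$-excursions of $z$ and of $-z$.

**Lemma 3.** For all $\lambda>0$,
$$\Pr\{R\ge\lambda\}\le\frac{C\ell^2}{\lambda^2},\qquad \mathbb E\sum_ks_kp_k\le C\ell^8,\qquad \mathbb EU_\zeta\le\frac{C\ell^6}{\zeta}.$$

*Proof.* By (8), $\mathbb E[V_k^+\mid\mathcal F_{k-1}]\le V_k^-+s_k^2$. Hence $V_k^++\gamma-\sum_{j\le k}s_j^2$, held constant after the last retained event, is a nonnegative supermartingale. It dominates $V_k^+$ and starts at $\|\theta_0\|^2+\gamma\le C\ell^2$. The maximal inequality gives the first claim, and therefore $\mathbb ER\le C\ell$.

For a standard normal $w$, let $\chi(y)=\mathbb E|y-w|-|y|=2\,\mathbb E(w-|y|)_+$. By (8),
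$$\mathbb E\big[|z_k^+|\mid\mathcal F_{k-1}\big]-|z_k^-|\ \ge\ s_k\chi(Y_k^-)-s_k^2|z_k^-|.$$
Telescoping and (9) give $\sum_k(|z_k^+|-|z_k^-|)\le R(1+\Lambda)$. Consequently,
$$\mathbb E\sum_ks_k\chi(Y_k^-)\le(1+\Lambda+\gamma)\,\mathbb ER\le C\ell^6.$$
Restricting the expectation in $\chi(y)$ to $0\le w-|y|\le1/\ell$ shows that $p_k\le C\ell^2\chi(Y_k^-)$. This proves the second claim.

By (8)–(10), $z$ is the sum of $-\sum_{t_k\le t}s_kw_k$ and a process of total variation at most $R(\gamma+\Lambda)$. Each completed excursion lowers $z$ by at least $\zeta/2$, and an unfinished one raises it by at most $R$. If $z$ has $U$ excursions, it follows that
$$\frac\zeta2(U-1)\le R(1+\gamma+\Lambda)+\sum_kH_ks_kw_k,$$
where $H_k$ indicates that an excursion is in progress just before event $k$. Since $H_k$ is $\mathcal F_{k-1}$-measurable, the last sum has mean zero. The same argument applies to $-z$. ∎

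We now compare the two models. For the actual model, let
$$\hat s=\sigma(x(t))/\sigma_w,\qquad G=(f_\epsilon-\mu)/\sigma_w\in\mathcal H.$$

**Lemma 4.** Let $\eta=Ca\ell^2\epsilon\sqrt n$ with $C$ large enough, and suppose $\eta\le1/2$. There is an event $\mathcal E$ of probability at least $1-C/\ell$ on which $R\le\ell^2$, $\max_k|w_k|\le\ell/2$, and the following holds. As long as (4) has held and the agent has at most $n$ samples,
$$|e-\bar e|\le\eta s,\qquad |\hat s-s|\le\eta s,\tag{11}$$
$$a^{-2}\|G\|^2+\sum_{t_j\le t}G(x(t_j))^2\le(2\sqrt V+\eta)^2.\tag{12}$$

*Proof.* Define $\Psi$ like $\Phi$, with inputs $\bar x(t_j)$, and put $\Delta=\Phi-\Psi$. By (4), the Hilbert–Schmidt norm of $\Delta$ is at most $\eta_0:=Ca\epsilon\sqrt n$.

As samples are added, $\Delta^*\boldsymbol w$ is an $\mathcal H$-valued martingale with second moment at most $\eta_0^2$. Let $\mathcal E$ be the event that its norm never exceeds $\ell\eta_0$, that $R\le\ell^2$, and that $\max_k|w_k|\le\ell/2$. The probability bound follows from Doob's inequality, Lemma 3 and the Gaussian tail bound.

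Let $\varrho_j=(f-f_\epsilon)(x(t_j))/\sigma_w$. By (7), $G=a\hat\theta$ with $\hat\theta=\hat A^{-1}(\theta_0-\Phi^*(\boldsymbol w+\boldsymbol\varrho))$. Subtracting the equation for $\theta$ gives
$$\hat A(\hat\theta-\theta)=-\Delta^*(\boldsymbol w+\Psi\theta)-\Phi^*(\boldsymbol\varrho+\Delta\theta).$$
Both $\hat A^{-1/2}$ and $\hat A^{-1/2}\Phi^*$ have norm at most one. Hence, on $\mathcal E$,
$$\|\hat\theta-\theta\|_{\hat A}\le\ell\eta_0+2\eta_0R+C\sqrt n\,\epsilon^2\le C\ell^2\eta_0.$$

For every $v$ we have $\big|\|v\|_{\hat A}-\|v\|_A\big|\le\eta_0\|v\|_A$. This proves (12), whose left side is $\|\hat\theta\|_{\hat A}^2$. The dual norms also agree up to a factor $1\pm C\eta_0$. Since $\|a\phi(x(t))-\psi(t)\|\le Ca\epsilon\le C\eta_0s$, we obtain $|\hat s-s|\le C\eta_0s$. Finally,
$$|e-\bar e|\le C\epsilon^2+\hat s\,\|\hat\theta-\theta\|_{\hat A}+Ca\epsilon R\le C\ell^2\eta_0s.\qquad∎$$

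### B. Decentralized Event-Triggered Learning

The proposed trigger uses the function
$$\rho_i(t)=|x_i(t)-\bar x_i(t)|-\frac\epsilon2-M_i(t^-)\,\epsilon^2.\tag{13}$$
Agent $i$ takes one sample at each of the times $1,2,\dots,\lfloor\ell\rfloor$. These are its *clock events*. It also takes one sample at every other time at which $\rho_i$ reaches zero. These are its *level events*.

Each sample raises the level by $\epsilon^2$. The agent therefore keeps sampling while its error moves outward, and stops once the model turns the error inward. The trigger is causal: let $\mathcal F_k$ be generated by $w_{i,1},\dots,w_{i,k}$ and all noise variables of the other agents.

**Remark 1.** The trigger needs only $\epsilon$, a clock, the local sample count and $x_i-\bar x_i$. It uses no GP error bound, and no knowledge of $N$ or of the graph.

For the rest of this section, set
$$a=\ell^{10},\qquad n=\lceil\epsilon^{-2/3}\ell^{20}\rceil.$$
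Let $\tau$ be the first time at which some agent takes its $n$th sample, and stop the MAS at $\tau$.

**Property 1.** Condition (4) holds up to $\tau$. At a level event of agent $i$, the error $e_i^-$ has the sign of $\tilde x_i$, and $|e_i^-|\ge c_0\epsilon$ with $c_0=c/(3\sigma_w)$.

*Proof.* Up to $\tau$, every agent satisfies $|\tilde x_j|\le\epsilon/2+n\epsilon^2<\epsilon$. When $\tilde x_i$ reaches its upper level, its left derivative is nonnegative. By (5),
$$\sigma_we_i^-\ge cr_i\ge c\,(\epsilon/2-Nn\epsilon^2)\ge c\epsilon/3.$$
The lower level is symmetric. ∎

### C. Consensus Performance and Sample Complexity Analysis

**Theorem 1.** Consider the MAS (1)–(3) under Assumptions 1 and 2, and suppose that no auxiliary state $\bar x_i$ is constant in time. Let all agents use $a=\ell^{10}$ and the trigger of Section III-B. For sufficiently small $\epsilon$, with probability at least $1-C/\ell$, the MAS achieves safe $\epsilon$-consensus and
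$$M_i\le\epsilon^{-2/3}\ell^{20}\qquad\text{for all }i.$$

The condition on $\bar x_i$ holds whenever $\mathcal L\boldsymbol x(0)$ has no zero entry, and hence for almost every initial state.

Fix an agent and let $\mathcal B$ be the event that $\tau<\infty$ and this agent takes its $n$th sample at $\tau$. We say that a statement holds *typically* if it holds on $\mathcal B$ outside an event of probability at most $C/\ell$. The exceptional event always includes the complement of $\mathcal E$.

The proof has three parts. Lemma 5 shows that motion perturbs the random walk only slightly. Lemma 6 shows that $n$ samples force many sign changes of the prediction error. Lemma 7 shows that the closed loop does not allow that many.

Choose $T$ with $\ell<T\le C\ell$ and $\int_T^\infty|\dot{\bar x}|\,dt\le\epsilon^2$. Up to powers of $\ell$, the quantity $\eta$ is of order $\epsilon^{2/3}$, while $\eta\sqrt n$ and $\epsilon n$ are of order $\epsilon^{1/3}$. In particular, (11) implies
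$$|e/s^2-Y|\le\eta\sqrt{n+1}\le1/\ell.\tag{14}$$

**Lemma 5.** Typically, $\sqrt W\le C\ell^{-9}$ on $[0,\tau]$, and the variation of $Y$ between events satisfies
$$D:=\int_0^\tau|\dot Y|\,dt\le C\sqrt n\,\ell^{-4}.$$

*Proof.* We first bound $J=\int_0^\tau\omega|z|\,dt$. Take $\zeta=\epsilon^{1/6}$. By Lemma 3, typically $U_\zeta\le\ell^7/\zeta$.

Times with $|z|<\zeta$ contribute at most $\zeta\Lambda$. Since $\omega\le Ca|\dot{\bar x}|/s$, times after $T$ contribute at most $Ca\sqrt n\,\ell^2\epsilon^2$.

Every remaining time belongs to a $\zeta$-excursion. During an excursion, $\bar e$ has a fixed sign and $|\bar e|\ge\zeta s/2\ge2\eta s$. By (11), $e$ has the same sign and $|\bar e|\le2|e|$. Applying (6) to each excursion, the integral of $|\bar e|$ over the remaining times is at most $C\epsilon(U_\zeta+T)$. Moreover, $\omega|z|\le Ca|\bar e|/s^2\le Can|\bar e|$. Therefore
$$J\le\zeta\Lambda+Ca\sqrt n\,\ell^2\epsilon^2+Can\epsilon\,(\ell^7/\zeta+T)\le\epsilon^{1/7}.$$

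Since $W$ has no jumps, (9) gives $\sqrt W\le\|\theta_0\|+J\le C\ell^{-9}$. The last inequality in (9) then gives
$$D\le\sqrt{n+1}\,(C\ell^{-9}\Lambda+J)\le C\sqrt n\,\ell^{-4}.\qquad∎$$

Let $\varsigma_k$ be the sign of $e$ just before event $k$. Set $\varsigma_k=1$ if that error is zero or the event does not occur. An index $k<n$ is a *switch* if $\varsigma_{k+1}\ne\varsigma_k$, and $K$ denotes the number of switches. On $\mathcal B\cap\mathcal E$, (8) and (14) give
$$\varsigma_kY_k^-\ge-1/\ell,\qquad \varsigma_kY_k^+\ge-\ell.\tag{15}$$

**Lemma 6.** Typically, $K\ge\sqrt n/(3\ell^2)$.

*Proof.* Each $\varsigma_k$ is $\mathcal F_{k-1}$-measurable, so $\varsigma_1w_1,\dots,\varsigma_nw_n$ are independent standard normal variables. Their partial sums $S_j$ have the law of Brownian motion at integer times. The reflection principle, together with a union bound on the oscillation between integers, gives
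$$\Pr\Big\{\max_{j\le n}S_j<\sqrt n/\ell\Big\}\le C/\ell.$$

On $\mathcal B$ we have $w_k=Y_k^--Y_k^+$ for all $k\le n$. Summation by parts yields
$$S_j=\varsigma_1Y_1^-+\sum_{k<j}\varsigma_{k+1}(Y_{k+1}^--Y_k^+)+\sum_{k<j}(\varsigma_{k+1}-\varsigma_k)Y_k^+-\varsigma_jY_j^+.$$
The first two terms total at most $|Y(0)|+D\le C+D$. By (15), each switch contributes at most $2\ell$ to the third term, and $-\varsigma_jY_j^+\le\ell$. Thus, typically,
$$\sqrt n/\ell\le C+D+(2K+1)\ell.$$
Lemma 5 completes the proof. ∎

**Lemma 7.** Typically, $K\le C\sqrt n\,\ell^{-3}$.

*Proof.* **Step 1: irregular switches.** Discard a switch $k$ if event $k$ or $k+1$ is a clock event, or if
$$\int_{t_k}^{t_{k+1}}\omega\,dt>1\qquad\text{or}\qquad\int_{t_k}^{t_{k+1}}|\dot Y|\,dt>1/\ell.$$
This removes at most $2\ell+\Lambda+\ell D$ switches, which is typically at most $C\sqrt n\,\ell^{-3}$.

For a remaining switch, (15) gives $\varsigma_kY_{k+1}^-\le1/\ell$, and hence $\varsigma_kY_k^+\le2/\ell$. Since $|w_k|\le\ell/2$, the event
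$$\mathcal C_k=\{-1/\ell\le\varsigma_kY_k^-\le\ell,\ \ \varsigma_kY_k^+\le2/\ell\}$$
occurs. This event requires $\varsigma_kw_k\ge\varsigma_kY_k^--2/\ell$, so the Gaussian tail bound gives
$$\Pr\{\mathcal C_k\mid\mathcal F_{k-1}\}\le Cp_k.\tag{16}$$

Put $s_*=\ell^{12}/\sqrt n$. By (16) and Lemma 3, the expected number of indices satisfying $\mathcal C_k$ and $s_k>s_*$ is at most $C\ell^8/s_*=C\sqrt n\,\ell^{-4}$. Typically there are at most $\sqrt n\,\ell^{-3}$ of them. Discard these too, and call the remaining switches *regular*. The choice of $n$ gives
$$s_*^2/\epsilon\le\sqrt n\,\ell^{-6}.\tag{17}$$

**Step 2: regular switches before $T$.** By Property 1, $\tilde x$ travels from one level to the opposite one between $t_k$ and $t_{k+1}$. This is a distance of at least $\epsilon$.

On this interval $|Y|\le\ell+1/\ell$, and $s\le3s_*$ by (9). From (5) and (14) we get $|\dot{\tilde x}|\le C\ell s_*^2+C\epsilon\le C\ell s_*^2$. Each such interval therefore lasts at least $\epsilon/(C\ell s_*^2)$. By (17), the number of regular switches with $t_k<T$ is at most
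$$1+CT\ell s_*^2/\epsilon\le C\sqrt n\,\ell^{-4}.$$

**Step 3: regular switches after $T$.** Let $\hat Y=e/\hat s^2$. The GP update at the sampled input is $e^+=e^--(\hat s^+)^2(e^-+w_k)$, so $\hat Y_k^+=\hat Y_k^--w_k$ exactly. Call a retained event $k$ *eligible* if
$$t_k\ge T,\qquad s_k\le s_*,\qquad \hat s_k^+\le2s_*,\qquad |Y_k^-|\le\ell,\qquad |\hat Y_k^--Y_k^-|\le1/\ell.$$
Eligibility is decided by $\mathcal F_{k-1}$. On $\mathcal E$, every regular switch with $t_k\ge T$ is eligible, since (11) gives $\hat s_k^+\le2s_k$ and $|\hat Y_k^--Y_k^-|\le C\eta(\sqrt n+\ell)$.

Let $\delta=c_0\epsilon/(8s_*^2)$, which is less than $1/\ell$. An eligible event is a *landing* if $|\hat Y_k^+|\le\delta$. At a landing, $|e^+|\le c_0\epsilon/2$.

Given $\mathcal F_{k-1}$, an eligible event is a landing with probability at least $\delta p_k/C$. Let $k_0$ be the first landing, with $k_0=\infty$ if there is none. The event $\{k\le k_0\}$ belongs to $\mathcal F_{k-1}$, so (16) gives
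$$\mathbb E\,\#\{k\le k_0:\ k\text{ is eligible and }\mathcal C_k\text{ occurs}\}\le\frac C\delta\Pr\{k_0<\infty\}\le C\sqrt n\,\ell^{-6}.$$
Typically this count is at most $\sqrt n\,\ell^{-3}$. It includes all regular switches after $T$, provided that $k_0\ge n$.

**Step 4: no event follows a landing.** Work on $\mathcal B\cap\mathcal E$ with the conclusion of Lemma 5, and suppose that $k<n$ is a landing. Then $|z_k^+|\le2\ell s_*$, so $\sqrt{V_k^+}\le C\ell^{-9}$. By (12), the model after this event satisfies
$$\|G\|\le C\ell,\qquad |G(x(t_j))|\le C\ell^{-9}\quad\text{for all }j\le k.$$

Since $\bar x$ is not constant, $\bar x(t)-\bar x^*$ is asymptotic to a nonzero multiple of a decaying exponential. Hence there is an integer time of order $\log\ell$ at which its absolute value lies between $\ell^{-2}$ and $C\ell^{-2}$. A clock sample was taken at that time. On the other hand, $|x(t)-\bar x^*|\le2\epsilon$ on $[T,\tau]$.

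Apply the mean value theorem between that clock input and $x(t_k)$. It gives a point within $C\ell^{-2}$ of $\bar x^*$ at which $|G'|\le C\ell^{-7}$. Since $|G''|\le C\|G\|\le C\ell$, it follows that $|G'|\le C/\ell$ within $2\epsilon$ of $\bar x^*$. Therefore
$$|e(t_{k+1}^-)|\le c_0\epsilon/2+C\epsilon/\ell+C\epsilon^2<c_0\epsilon.$$
But event $k+1$ occurs after $T>\ell$, so it is a level event. This contradicts Property 1. Thus $k_0\ge n$, and adding the counts from Steps 1–3 proves the lemma. ∎

*Proof of Theorem 1.* For small $\epsilon$, the bounds in Lemmas 6 and 7 are incompatible. Hence $\Pr(\mathcal B)\le C/\ell$. A union bound over the agents gives $\Pr\{\tau<\infty\}\le C/\ell$. When $\tau=\infty$, each agent takes at most $n-1$ samples. The solution then exists for all time and satisfies (4) by Property 1. ∎

**Remark 2.** By (7), the posterior standard deviation stays above $\sigma_w/\sqrt n$, which is of order $\epsilon^{1/3}\ell^{-10}$. The accuracy in Theorem 1 is therefore far beyond what the GP error bound certifies. It also does not come from a polynomially large gain hidden in the model, since (12) bounds the slope of $\mu_i$ by a power of $\ell$.

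**Remark 3.** A stopping rule that sees only the observations cannot reduce the worst-case expected sample size of a fixed-width confidence interval for a normal mean with known variance [15]. There is no conflict with this fact, because (13) also sees the effect of the prediction error on the state. The exact state measurement assumed here and in [1] is essential to the argument.

## IV. Comparison with Other Learning Strategies

The lower bounds concern the controller (2) and the model in Assumption 2, with the sampling strategy free to choose. They rest on the fact that an agent can stop sampling only when its prediction error is almost as small as $\epsilon$.

**Lemma 8.** In the setting of Lemma 4, suppose that $\mathcal E$ occurs and safe $\epsilon$-consensus is achieved. Suppose also that the agent takes at most $n$ samples, none of them after time $t_0$. Then its final auxiliary model satisfies
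$$|\bar e(t_0)|\le Ca\ell^4\epsilon\sqrt n\;s(t_0).$$

*Proof.* By (12), the final model has $\|G\|\le Ca\ell^2$. Hence $|e(t)-G(\bar x(t))|\le Ca\ell^2\epsilon$ for $t\ge t_0$. By (6), the function
$$F(v)=\int_0^vG(\bar x(t_0+t))\,dt$$
is bounded by $Ca\ell^2\epsilon$ on $[0,1]$.

By Lemma 1 and the exponential form of $\bar x$, the function $F$ is holomorphic and bounded by $Ca\ell^2$ on a complex neighborhood of $[0,1]$ that does not depend on $t_0$. Chebyshev truncation, recalled in the Appendix, gives a polynomial $P$ of degree $d\le C\ell$ with $|F-P|+|F'-P'|\le Ca\ell^2\epsilon$ on $[0,1]$.

Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. It yields $|F'(0)|\le Ca\ell^4\epsilon$, and so $|e(t_0)|\le Ca\ell^4\epsilon$. Now use (11) and $s\ge(n+1)^{-1/2}$. ∎

### A. Arbitrary and Synchronized Event Triggers

**Theorem 2.** Consider the MAS (1)–(3) under Assumptions 1 and 2, with $1\le a\le\ell^b$ and any causal trigger. Take a synchronized group of $m\ge1$ agents that contains an agent $i$ with $f(x_i(0))\ne0$. For sufficiently small $\epsilon$,
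$$\Pr\Big\{\text{safe $\epsilon$-consensus and }M_i\le\epsilon^{-\frac{2m}{2m+1}}\,\ell^{-b-9}\Big\}\le C/\ell.$$

A single agent is always a synchronized group. The case $m=1$ therefore applies to every causal trigger, and it matches the exponent $2/3$ of Theorem 1. The condition $f(x_i(0))\ne0$ holds almost surely for a GP sample path.

*Proof.* Let $n=\lfloor\epsilon^{-2m/(2m+1)}\ell^{-b-9}\rfloor$, for which Lemma 4 applies. Suppose that safe $\epsilon$-consensus holds and $M_i\le n$.

If $M_i=0$, then $e_i=f(x_i)/\sigma_w$ is bounded away from zero on an initial interval that does not depend on $\epsilon$. This contradicts (6). Hence the group has a last event $k\le n$.

Outside an event of probability $C/\ell$, the event $\mathcal E$ occurs for all members of the group. By Lemma 8, each member then satisfies
$$|Y_k^+|\le\delta:=Ca\ell^4\epsilon n,$$
and $\delta\le1/\ell$. Since $|w_k|\le\ell/2$, each also satisfies $|Y_k^-|\le\ell$.

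Now fix $k$ and condition on $\mathcal F_{k-1}$. The $m$ noises are independent, and each must fall in a prescribed interval of length $2\delta$. The conditions above thus have probability at most $C\delta^mp_k$, where $p_k$ refers to agent $i$. Summing over $k$, and using Lemma 3 with $s_k\ge(n+1)^{-1/2}$, bounds the total probability by
$$C\delta^m\ell^8\sqrt n\le C\,\ell^{\,8+m(b+4)-(m+1/2)(b+9)}\le C/\ell.\qquad∎$$

**Remark 4.** Two agents that share their event times already need exponent at least $4/5$, and this bound approaches one as the group grows. Thus a central scheduler cannot improve the exponent of the decentralized trigger, and one that updates all models together makes it strictly worse.

### B. Offline and Time-Triggered Learning

A *fixed plan* prescribes offline inputs in $\mathbb X$ and online sampling times in advance. It may depend on $\epsilon$ and $\boldsymbol x(0)$, but not on $f$ or the noise. Offline samples have the same noise law as online samples.

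**Theorem 3.** Consider the MAS (1)–(3) under Assumptions 1 and 2, with $f\sim\mathcal{GP}(0,\kappa)$, $1\le a\le\ell^b$ and causal sampling. Suppose that some agent follows a fixed plan with at most $\epsilon^{-2}\ell^{-4b-10}$ samples. Then the probability of safe $\epsilon$-consensus, taken over $f$ and the noise, tends to zero as $\epsilon\to0$, uniformly over such plans.

*Proof.* Let $n=\lfloor\epsilon^{-2}\ell^{-4b-10}\rfloor$. Treat each offline sample as an event at time zero, with its prescribed input in both the actual and the auxiliary model. The bound on $R$ in Lemma 3 uses only the event identities and the determinant bound, which hold for arbitrary inputs. Lemmas 4 and 8 therefore remain valid whenever $f$ satisfies Lemma 1(a), and the probability of this tends to one.

Let $t_0$ be the last planned time, or zero if there is none. For the complete plan, the auxiliary inputs $\xi_j$ and the final quantities $\Psi$, $A$, $\psi=\psi(t_0)$ and $s=s(t_0)$ are deterministic. Put $\boldsymbol\lambda=\Psi A^{-1}\psi$. Then
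$$A^{-1}\psi=\psi-\Psi^*\boldsymbol\lambda,\qquad s^2=\|A^{-1}\psi\|^2+\|\boldsymbol\lambda\|^2.$$
Summing over all planned samples, define
$$Z=\frac{f(\bar x(t_0))-\sum_j\lambda_jf(\xi_j)}{\sigma_w}-\sum_j\lambda_jw_j.$$
This is a centered Gaussian variable with variance
$$\frac{\|A^{-1}\psi\|^2}{a^2\sigma_w^2}+\|\boldsymbol\lambda\|^2\ge\frac{s^2}{Ca^2}.$$

Under safe $\epsilon$-consensus, all samples are retained, and replacing $f$ by $f_\epsilon$ turns $Z$ into $\bar e(t_0)$. This changes its value by at most $C\epsilon^2\sqrt n\,s$. By Lemma 8, safe $\epsilon$-consensus therefore implies $|Z|\le Ca\ell^4\epsilon\sqrt n\,s$, outside an event whose probability tends to zero. By the variance bound, this inequality has probability at most $Ca^2\ell^4\epsilon\sqrt n\le C/\ell$. ∎

## V. Conclusion

For the consensus controller of [1], the optimal number of samples per agent for safe $\epsilon$-consensus is $\epsilon^{-2/3}$, up to logarithmic factors. This holds for scalar agents with exactly measured states, an analytic stationary kernel, generic initial states, and a prior variance that may grow polylogarithmically. A decentralized level-crossing trigger attains the rate. Synchronized triggers need a larger exponent, and fixed plans need three times the exponent when the dynamics are drawn from the GP.

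The results are asymptotic and hold in probability. The logarithmic powers are not optimized, and no claim is made about moderate values of $\epsilon$ or about the expected number of samples. The upper bound for a fixed prior variance and the exact exponent for synchronized groups remain open. So do the cases of finitely smooth kernels, vector-valued states and noisy state measurements.

## Appendix

We use the following classical fact [16, Ch. 8]. Suppose that a function is holomorphic and bounded by $B$ on a complex neighborhood of a compact interval. Then its $j$th Chebyshev coefficient is at most $2Bq^j$, where $q<1$ depends only on the interval and the neighborhood. Hence truncation at degree $C\ell$ approximates the function and its derivative within $B\epsilon^4$. The Hilbert-valued version follows by pairing with unit vectors.

*Proof of Lemma 1.* Analyticity gives
$$\|\phi^{(j)}(x)\|^2=|\kappa_0^{(2j)}(0)|\le C^{j+1}(j!)^2.$$
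The Taylor series of $\phi$ therefore defines a bounded holomorphic extension to a strip. The Chebyshev coefficients $\alpha_j\in\mathcal H$ of $\phi$ on $\mathbb X$ satisfy $\|\alpha_j\|\le Cq^j$. The truncation $P$ at a suitable degree $d\le C\ell$ satisfies $\|\phi-P\|+\|\phi'-P'\|\le\epsilon^4$ on $\mathbb X$.

(a) If $f\in\mathcal H$, take $f_\epsilon=f$. For a sample path, apply the Gram–Schmidt procedure to $\alpha_0,\alpha_1,\dots$ to obtain orthonormal functions $v_0,v_1,\dots$. Since $v_j$ is orthogonal to $\alpha_0,\dots,\alpha_{j-1}$, we have $|v_j(x)|\le Cq^j$ on $\mathbb X$.

On $\mathbb X$, the GP has the representation $f=\sum_j\nu_jv_j$ with independent standard normal $\nu_j$. Almost surely, $|\nu_j|=O(\sqrt{\log(j+2)})$ and $\sum_{j\le k}\nu_j^2=O(k)$. Truncating after $C\ell$ terms gives norm $O(\sqrt\ell)$ and error at most $\epsilon^2$ for all small $\epsilon$.

(b) Split $\mathcal H$ into the span of $\alpha_0,\dots,\alpha_d$ and its orthogonal complement. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Hence
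$$\log\det A\le(d+1)\log(1+na^2)+na^2\epsilon^8\le C\ell^2.$$

For the integral, put $v=A^{-1/2}\phi$, so that $\epsilon^2\le(1+na^2)^{-1/2}\le\|v\|\le1$. The polynomial $A^{-1/2}P$ takes values in a space of dimension at most $d+1$. Let $P_j$ be its coordinates in an orthonormal basis of that space. Then
$$\|v'\|\le\epsilon^4+\sum_j|P_j'|,\qquad \|v\|\ge\max\{|P_j|/2,\ \epsilon^2\}\quad\text{for each }j.$$
Each $P_j$ takes values in $[-2,2]$ on $\mathbb X$ and has at most $d$ monotone pieces. Changing variables on each piece gives
$$\int_{\mathbb X}\frac{\|v'\|}{\|v\|}\,dx\le C\epsilon^2+d(d+1)\int_{-2}^2\frac{dy}{\max\{|y|/2,\epsilon^2\}}\le C\ell^3.\qquad∎$$
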